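# Fractal Equilibria: Dimension Bounds under Frozen Distance Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider differential equations whose equilibrium sets may move and are only assumed to be closed. Near the current equilibrium set, the frozen vector field is assumed to decrease the distance to that set at rate $\kappa$, and to have norm at most $L$ times that distance. We ask how large the dimension of the boundary of the set can then be, in terms of $\mu=\kappa/L$. In the plane it is at most $\log4/\log(2+2\mu)$. As $\mu\to1$, this bound is sharp up to an error that is exponentially small in $(1-\mu)^{-1/2}$. In $\mathbb R^n$ the dimension is at most $(n-1)/\mu$. As $\mu\to0$, the infimum of the possible codimensions has exact order $\mu^{n-1}$ for $n\ge3$, but exact order $\sqrt\mu$ for $n=2$. The upper bounds also hold for limiting equilibrium sets, and for all sets of positive $\mu$-reach. The lower bounds come from autonomous, globally Lipschitz fields that satisfy both conditions on the whole space.

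**Keywords:** Nonisolated equilibria; Moving equilibrium sets; Semistability; Distance function; $\mu$-reach; Hausdorff dimension.

**MSC:** 34D20, 34D05, 28A80, 28A75.

## 1 Introduction

When the equilibria of a system form a continuum, stability theory asks whether each trajectory selects one of them. Bhat and Bernstein gave Lyapunov tests for this property, based on nontangency and on arc length [1, 2]. Saoud [3] recently treated equilibrium sets $E(t)$ that move with time. His finite-length theorem rests on two local conditions on the vector field. The frozen field must decrease the distance to $E(t)$ at a rate $\kappa$, and its norm must be at most $L$ times that distance. The ratio $L/\kappa$ then controls the length of the trajectories.

No regularity of $E(t)$ is assumed in [3], although the equilibrium sets in its examples are affine. The two conditions nevertheless restrict the geometry. We show that, up to an arbitrarily small loss in the constant, they amount to a lower bound $\mu=\kappa/L$ on the generalized gradient of the distance. This is the positive $\mu$-reach condition of Chazal, Cohen-Steiner and Lieutier [4]; see [5, 6] for recent work. For $\mu=1$ it is Federer's positive reach [7], and the boundary has dimension at most $n-1$.

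For $\mu<1$, the best dimension bounds known to us come from porosity. Salli's theorem [8] gives $n-1+O(1/|\log(1-\mu)|)$ as $\mu\to1$. The estimate of Koskela and Rohde for John domains [9] gives $n-c_n\mu^{n-1}$. Sharper bounds hold for sets that are nearly flat at all points and scales [10], but equilibrium sets need not be flat.

This paper asks how large the boundary of an equilibrium set can be when $\mu$ is prescribed. The boundary is the part that matters for the dynamics: in our examples it is exactly the set of limits of nonconstant trajectories. Let $D_n(\mu)$ be the supremum of its Hausdorff dimension, taken in the region where the two conditions hold.

We obtain four results. First, in the plane,
$$
D_2(\mu)\le\frac{\log4}{\log(2+2\mu)},
$$
and the two sides agree to all orders as $\mu\to1$. In particular,
$$
D_2(\mu)=1+\frac{1-\mu}{4\log2}+O\big((1-\mu)^2\big).
$$
Second, $D_n(\mu)\le(n-1)/\mu$ for every $n\ge2$, and the excess over $n-1$ has exact order $1-\mu$ as $\mu\to1$. Third, $2-D_2(\mu)$ has exact order $\sqrt\mu$ as $\mu\to0$, so the John domain exponent is not the right one in the plane. Finally, that exponent is the right one for $n\ge3$. In this last statement only the construction is new.

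The planar anomaly has a simple source. Where two branches of the medial axis merge, the chords $a,b$ joining their nearest equilibria are replaced by a chord $c$ with $c^2\ge a^2+b^2+2\mu ab$. Thus a planar channel in the complement of $E$ must become narrower when it branches. In higher dimensions it can branch with almost no loss of thickness.

Several of our tools are classical. The planar proofs use the Voronoi structures behind $\alpha$-shapes and the flow complex [11, 12]. The square-root bound uses a transport argument in the spirit of the nonirrigability estimates of branched transport [13]. The bound $(n-1)/\mu$ uses Kneser's comparison of parallel sets [14]. The examples are modifications of Lévy's curve [15] and of the H-tree.

Section 2 fixes the framework and states the main theorem. Section 3 reduces the question to the geometry of distance functions. Sections 4 and 5 prove the upper bounds in the plane and in $\mathbb R^n$. Section 6 constructs the examples, and Section 7 records what remains open.

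## 2 Notation and Framework

Throughout, $n\ge2$, and $B(x,r)$ is the open Euclidean ball. For $A\subset\mathbb R^n$ we write $|A|$ for its Lebesgue measure and $A^r$ for its closed $r$-neighborhood. Hausdorff measure and dimension are denoted by $\mathcal H^s$ and $\dim$.

For a nonempty closed set $E$, let $\mathbf d=\mathbf d_E$ be the distance to $E$, and let $\Pi(x)$ be the set of points of $E$ nearest to $x$. We write $E_k\to E$ for Attouch–Wets convergence, that is, locally uniform convergence of the distance functions. At $x\notin E$ the distance has the one-sided directional derivatives
$$
\mathbf d'(x;v)=\min_{z\in\Pi(x)}\frac{\langle v,x-z\rangle}{\mathbf d(x)}.
$$
By the minimax theorem, its greatest rate of ascent is
$$
\sigma_E(x):=\max_{\|v\|\le1}\mathbf d'(x;v)=\frac{\operatorname{dist}(x,\operatorname{conv}\Pi(x))}{\mathbf d(x)}.
$$

**Definition 2.1 (Regular sets).** Let $0<\mu\le1$. The set $E$ is *$\mu$-regular* in an open set $U$ if $\sigma_E\ge\mu$ on $U\setminus E$.

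Positive $\mu$-reach means $\mu$-regularity in some tube $\{\mathbf d<r\}$.

As in [3], we consider a Carathéodory system
$$
\dot x=f(t,x),\qquad t\ge t_0, \tag{P}
$$
with $f(t,\cdot)$ locally Lipschitz for almost every $t$. The sets $E(t)=\{x:f(t,x)=0\}$ are assumed to be nonempty, closed, and Attouch–Wets continuous in $t$. This continuity follows from the existence of the equilibrium speeds of [3]. The *frozen distance decay* condition and the *velocity–distance bound* are
$$
\mathbf d_{E(t)}'(x;f(t,x))\le-\kappa\,\mathbf d_{E(t)}(x), \tag{FD}
$$
$$
\|f(t,x)\|\le L\,\mathbf d_{E(t)}(x). \tag{VD}
$$
Here $\kappa,L>0$. Both conditions are required, for almost every $t$, at all $x$ with $\|x\|\le R$ and $0<\mathbf d_{E(t)}(x)<r$.

Let $D_n(\mu)$ be the supremum of $\dim(\partial E(t)\cap B(0,R))$ over all $R,r>0$, all such systems with $\kappa/L\ge\mu$, and all $t$. Put
$$
s(\mu):=\frac{\log4}{\log(2+2\mu)}.
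$$

**Theorem 2.2 (Dimension of equilibrium boundaries).** *Let $0<\mu<1$ and $\theta=\arccos\mu$.*

*(i) $D_2(\mu)\le s(\mu)$. If $\theta\le1/4$, then $D_2(\mu)\ge s(\mu)-4e^{-1/(2\theta)}$.*

*(ii) $n-2+D_2(\mu)\le D_n(\mu)\le(n-1)/\mu$.*

*(iii) $\sqrt\mu/48\le2-D_2(\mu)\le C\sqrt\mu$, where $C$ is an absolute constant.*

*(iv) If $n\ge3$, then $c_n\mu^{n-1}\le n-D_n(\mu)\le C_n\mu^{n-1}$, where $c_n,C_n>0$ depend only on $n$.*

*The upper bounds on the dimension also hold for $\partial E_\infty\cap B(0,R)$ whenever $E(t)\to E_\infty$, and for $\partial E\cap U$ whenever $E$ is $\mu$-regular in $U$.*

## 3 Frozen Decay and the Geometry of Equilibrium Sets

This section identifies the sets that can occur under (FD) and (VD). We begin with local versions of familiar properties of the $\mu$-reach [4].

**Lemma 3.1 (Ascent and stability).**

*(i) Let $E$ be $\mu$-regular in $U$, let $x\notin\operatorname{int}E$, and let $\overline B(x,h)\subset U$. Then some $y$ with $\|y-x\|=h$ satisfies $\mathbf d(y)\ge\mathbf d(x)+\mu h$.*

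*(ii) Let $E_k\to E$, where $E$ is $\mu$-regular in $U$. If $K\subset U\setminus E$ is compact and $\mu'<\mu$, then $\sigma_{E_k}\ge\mu'$ on $K$ for all large $k$.*

*(iii) If $E_k\to E$ and every $E_k$ is $\mu$-regular in $U$, then so is $E$.*

*Proof.* (i) Suppose that $x\notin E$ and $0<\mu'<\mu$. A maximizer $y$ of $\mathbf d(y)-\mu'\|y-x\|$ on $\overline B(x,h)$ lies outside $E$. Since $\sigma_E(y)>\mu'$, it is not interior to the ball. Now let $\mu'\uparrow\mu$. The case $x\in\partial E$ follows by approximation.

(ii) If $x_k\to x\in K$, the points of $E_k$ nearest to $x_k$ accumulate only in $\Pi(x)$. Hence $\liminf\sigma_{E_k}(x_k)\ge\sigma_E(x)$.

(iii) For $x\in U\setminus E$ and small $h$, the conclusion of (i) passes to the limit. Letting $h\downarrow0$ gives $\sigma_E(x)\ge\mu$. ∎

**Proposition 3.2 (Equilibrium sets are regular).** *Assume (FD) and (VD) with $\kappa/L\ge\mu$. Let $E$ be one of the sets $E(t)$, or an Attouch–Wets limit of such sets. Then $E$ is $\mu$-regular in $\{\|x\|<R,\ \mathbf d_E<r\}$.*

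*Proof.* Consider first a time $t$ at which both conditions hold and $f(t,\cdot)$ is continuous. Let $x\notin E(t)$ lie in the stated region, and let $z\in\Pi(x)$. For small $\varepsilon>0$, the only nearest point of $x+\varepsilon(z-x)$ is $z$. Applying (FD) there and letting $\varepsilon\downarrow0$ gives
$$
\langle f(t,x),x-z\rangle\le-\kappa\,\mathbf d(x)^2.
$$
This inequality extends to all $z\in\operatorname{conv}\Pi(x)$, and (VD) then gives $\|x-z\|\ge\mu\,\mathbf d(x)$. The exceptional times and the limits are covered by Lemma 3.1(iii), applied on small balls. ∎

**Proposition 3.3 (Realization).** *Let $E$ be $\mu$-regular in $\mathbb R^n$ and let $0<\kappa<\mu$. There is an autonomous, globally Lipschitz field with zero set $E$ that satisfies (FD) with rate $\kappa$ and (VD) with $L=1$ on all of $\mathbb R^n\setminus E$. All its trajectories converge, and the set of limits of nonconstant trajectories is $\partial E$.*

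*Proof.* *Step 1: the field.* Let $\varepsilon=(\mu-\kappa)/3$. For $a\notin E$ put $h=\varepsilon\mathbf d(a)$. Lemma 3.1(i) gives a unit vector $v_a$ with $\mathbf d(a+hv_a)\ge\mathbf d(a)+\mu h$. If $\|x-a\|\le\varepsilon h$ and $z\in\Pi(x)$, then
$$
\|x+hv_a-z\|\ge\mathbf d(x)+(\mu-2\varepsilon)h.
$$
Squaring and using $h\le2\varepsilon\mathbf d(x)$, we obtain $\langle v_a,x-z\rangle\ge\kappa\,\mathbf d(x)$.

Take a Whitney partition of unity $(\phi_i)$ on $\mathbb R^n\setminus E$, with supports in balls $B(a_i,\varepsilon^2\mathbf d(a_i))$ and with $\sum\|\nabla\phi_i\|\le C/\mathbf d$. Set $f=-\mathbf d\sum\phi_iv_{a_i}$ off $E$, and $f=0$ on $E$. This field is globally Lipschitz and satisfies both conditions. By (FD) it vanishes only on $E$.

*Step 2: the limits.* Along a trajectory, $\|\dot x(t)\|\le\mathbf d(x(t))\le e^{-\kappa t}\mathbf d(x(0))$. Hence the endpoint map $\pi$ exists, is continuous, and satisfies $\|\pi(x)-x\|\le\mathbf d(x)/\kappa$. A nonconstant trajectory never meets $E$, so its limit is in $\partial E$.

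Conversely, let $x_k\to z\in\partial E$ with $x_k\notin E$. Follow the trajectory of $x_k$ backward to a point $y_k$ with $\mathbf d(y_k)=1$. Since $\pi(y_k)=\pi(x_k)\to z$, the sequence $(y_k)$ is bounded. Any cluster point $y$ satisfies $y\notin E$ and $\pi(y)=z$. ∎

Time plays no further role, and from now on $t$ denotes a level of the distance. The upper bounds are local and invariant under similarities. In their proofs we therefore assume that
$$
0\in\partial E\quad\text{and}\quad E\text{ is }\mu\text{-regular in }B(0,15/\mu). \tag{N}
$$
We pass from volumes to dimensions by the usual packing argument; compare [16].

**Lemma 3.4 (Counting).** *Let $Z\subset\mathbb R^n$. Suppose that for every small $t$ there is a set $G_t$ with $|G_t|\le Ct^{n-s}$, such that each point of $Z$ is within $Ct$ of the center of a ball of radius $t/2$ contained in $G_t$. Then $\mathcal H^s(Z)<\infty$.*

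*Under (N), the condition on balls holds for $Z=\partial E\cap B(0,1/2)$ and $G_t=B(0,1)\cap\{t<\mathbf d<2t\}$.*

*Proof.* The balls attached to a maximal $(2C+1)t$-separated subset of $Z$ are disjoint, so this subset has $O(t^{-s})$ points. For the last assertion, Lemma 3.1(i) gives a point at level $3t/2$ within $3t/(2\mu)$ of each $z\in Z$. ∎

## 4 Dimension Bounds in the Plane

**Theorem 4.1 (Planar bounds).** *Let $0<\mu<1$, and let $E\subset\mathbb R^2$ be $\mu$-regular in $U$. Then $\mathcal H^s$ is locally finite on $\partial E\cap U$, both for $s=s(\mu)$ and for $s=2-\sqrt\mu/48$.*

We deduce this from an estimate for finite sets. A finite set is *generic* if no three of its points are collinear and no four are concyclic.

**Proposition 4.2 (Length of level curves).** *Let $0<\mu<1$ and $0<t_*<1$. Let $P\subset\mathbb R^2$ be finite and generic, with $\sigma_P\ge\mu$ on $B(0,7/\mu)\cap\{\mathbf d_P\ge t_*\}$. For each of the two exponents $s$ above,*
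$$
S(t):=\mathcal H^1\big(B(0,1)\cap\{\mathbf d_P=t\}\big)\le Ct^{1-s}\qquad\text{for a.e. }t\in[t_*,1].
$$
*The constant $C$ depends only on $\mu$, and is locally bounded for $\mu\in(0,1)$.*

*Proof of Theorem 4.1.* Assume (N), and choose finite generic sets $P_k\to E$. Fix $t<1/2$ and $\mu'\in(\mu/2,\mu)$. By Lemma 3.1(ii), Proposition 4.2 applies to $P_k$ for large $k$, with $\mu'$ in place of $\mu$ and with $t_*=t$. Integrate its estimate over $[t,2t]$ by the coarea formula. Letting $k\to\infty$ and then $\mu'\uparrow\mu$ gives
$$
|B(0,1)\cap\{t<\mathbf d_E<2t\}|\le Ct^{2-s}.
$$
Now apply Lemma 3.4. ∎

The rest of this section proves Proposition 4.2. We write $\mathbf d=\mathbf d_P$, and $C$ denotes constants of the kind described in its statement.

### 4.1 The Voronoi forest

Let $\mathcal V$ be the Voronoi graph of $P$, that is, the set of points with at least two nearest points. If $y$ lies on an open edge and $\Pi(y)=\{p,q\}$, we call $[p,q]$ the *chord* of $y$. Define
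$$
c=\|p-q\|=2\mathbf d\sin\varphi,\qquad h=\Big\|y-\frac{p+q}2\Big\|=\mathbf d\cos\varphi,\qquad 0<\varphi\le\frac\pi2.
$$
Then $\sigma_P(y)=\cos\varphi$. In the region where $\sigma_P\ge\mu$, we orient the edges by increasing $h$, which is an arclength parameter. Along an edge $c$ is constant, and
$$
\frac{\partial\mathbf d}{\partial h}=\cos\varphi\ge\mu,\qquad \frac{\partial\varphi}{\partial h}=-\frac{c}{2\mathbf d^2}. \tag{1}
$$

At a vertex in this region, the three nearest points form a triangle that does not contain its circumcenter. The triangle is therefore obtuse, with sides $a,b<c$. Each Voronoi edge issues from the vertex along the outer normal of the corresponding side. Hence the edges of $a$ and $b$ are incoming, and the edge of $c$ is outgoing.

The obtuse angle is $\pi-\varphi_c$, and $\cos\varphi_c=\sigma_P\ge\mu$. Consequently,
$$
\varphi_c=\varphi_a+\varphi_b,\qquad c^2\ge a^2+b^2+2\mu ab,\qquad ah_a+bh_b-ch_c\le ab. \tag{2}
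$$
The left side of the last inequality is twice the area of the triangle.

Let $\nu$ be the measure $c\,\mathcal H^1$ on $\mathcal V$. The segments joining a Borel set $A\subset\mathcal V$ to its nearest points sweep out the area $\nu(A)/2$. Thus
$$
\nu(A)\le2|A^t|\qquad\text{if }A\subset\{\mathbf d\le t\}. \tag{3}
$$
By (3) and the coarea formula, there is a level $t^*\in[1,2]$ that contains no vertex and satisfies
$$
\sum_{y\in\mathcal V\cap B(0,3+2/\mu),\ \mathbf d(y)=t^*}c(y)\le C,\qquad \mathcal H^1\big(B(0,3)\cap\{\mathbf d=t^*\}\big)\le C. \tag{4}
$$

Call the points in this sum *roots*. Let $\mathcal F$ be the forest obtained by following the edges backward from the roots, down to level $t_*$. By (1), these paths have length at most $2/\mu$, so they stay in the region where $\sigma_P\ge\mu$. For the same reason, $\mathcal F$ contains every point of $\mathcal V\cap B(0,3)$ whose level is in $[t_*,t^*]$. From now on we ignore the finitely many levels that contain vertices.

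Let $\mathcal F_t=\mathcal F\cap\{\mathbf d=t\}$, and put
$$
\Theta(t)=\sum_{\mathcal F_t}\varphi,\qquad J(t)=\int_{\mathcal F\cap\{\mathbf d\ge t\}}\mathbf d^{-2}\,d\nu.
$$
The angles add at the vertices, so (1) and (4) give
$$
2\Theta(t)=2\Theta(t^*)+J(t),\qquad \Theta(t^*)\le C. \tag{5}
$$

The level curve is controlled by the same integral:
$$
S(t)\le t\,(C+J(t)). \tag{6}
$$
Indeed, $S(t)/t$ is the total angle of the rays drawn from the points $p\in P$ through the parts of the curve in their Voronoi cells. Each such ray either reaches level $t^*$ within its cell, or first hits $\mathcal V$. In both cases this happens in $B(0,3)$. The rays of the first kind contribute at most $C$, by (4). An edge element $dh$ subtends the angle $c\,dh/(2\mathbf d^2)$ at each of its two nearest points, so the other rays contribute at most $J(t)$.

### 4.2 A monotone sum of chords

**Lemma 4.3 (Merging inequality).** *Let $s=s(\mu)$ and $a,b,c>0$. If $c^2\ge a^2+b^2+2\mu ab$, then $c^s\ge a^s+b^s$.*

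*Proof.* By homogeneity and symmetry, take $a=e^x$ and $b=e^{-x}$ with $x\ge0$. Let $p=2/s\in[1,2]$ and
$$
G(x)=(a^s+b^s)^p-a^2-b^2.
$$
Then $G(0)=2\mu$. With $w=(b/a)^s$,
$$
G'(x)=2a^2\big[(1+w)^{p-1}(1-w)+w^p-1\big].
$$
The bracket is convex in $p$ and vanishes at $p=1$ and $p=2$. Hence $G'\le0$, and $G\le2\mu$. ∎

*Proof of Proposition 4.2 for $s=s(\mu)$.* By (2) and Lemma 4.3, the sum $\sum_{\mathcal F_t}c^s$ is nondecreasing in $t$. By (4) it is at most $C$.

The function $\Theta$ is continuous and piecewise smooth, with $t\Theta'=-\sum_{\mathcal F_t}\tan\varphi$. Moreover,
$$
\tan\varphi-\varphi\le\tan\varphi-\sin\varphi\le\frac{\sin^3\varphi}\mu\le\frac1\mu\Big(\frac c{2t}\Big)^s.
$$
Therefore $-(t\Theta)'\le Ct^{-s}$. Since $s>1$, integration gives $t\Theta(t)\le Ct^{1-s}$. The result follows from (5) and (6). ∎

### 4.3 The square-root bound

*Proof of Proposition 4.2 for $s=2-\sqrt\mu/48$.*

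*Step 1: the mass below a point.* For $y$ on an edge of $\mathcal F$, let $\mathcal T(y)$ be the subtree below $y$. On each edge, $\nu$ is the increment of $ch$. Summing over the edges and using (2) twice gives
$$
\nu(\mathcal T(y))\le c(y)h(y)+\sum_{\text{vertices of }\mathcal T(y)}ab
\le c(y)\mathbf d(y)+\frac{c(y)^2}{2\mu}
\le\frac2\mu\,c(y)\mathbf d(y). \tag{7}
$$

*Step 2: an estimate for one tree.* Let $\mathcal T$ be a tree of $\mathcal F$ whose root has chord length $c_0$. Let $\mathcal T_{\le t}=\mathcal T\cap\{\mathbf d\le t\}$, and let $\Lambda$ be the total length of the chords of $\mathcal T$ at level $t$. We claim that
$$
\nu(\mathcal T_{\le t})\le\frac{12}{\sqrt\mu}\,t\Lambda+\frac2{t\sqrt\mu}\int_{\mathcal T_{\le t}}\mathbf d\,d\nu+\frac{18\pi}\mu\,c_0t. \tag{8}
$$
If $t\ge c_0$, sum (7) over the points at level $t$. Their chords satisfy $\sum c^2\le c_0^2$, so the left side of (8) is at most $t\Lambda+c_0t/(2\mu)$.

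If $t<c_0$, put $\delta=t/\sqrt\mu$. The chords at level $t$ form a polygonal path $\Gamma$ of length $\Lambda$, because passing below a vertex replaces one side of a triangle by the other two.

Consider first the points of $\mathcal T_{\le t}$ whose path up to level $t$ has length at most $\delta$. They lie within $\delta+t$ of $\Gamma$. By (3), their mass is at most
$$
2|\Gamma^{3\delta}|\le12\delta\Lambda+18\pi\delta^2.
$$
By Markov's inequality, Fubini's theorem and (7), the remaining points have mass at most
$$
\frac1\delta\int_{\mathcal T_{\le t}}\nu(\mathcal T(y))\,d\mathcal H^1(y)\le\frac2{\mu\delta}\int_{\mathcal T_{\le t}}\mathbf d\,d\nu.
$$
Adding the two bounds proves (8).

*Step 3: absorption.* By (5), $t\sum_{\mathcal F_t}c\le2t^2\Theta(t)\le Ct^2+t^2J(t)$. Summing (8) over the roots and using (4), we obtain
$$
\nu(\mathcal F\cap\{\mathbf d\le t\})\le\frac{12}{\sqrt\mu}\int_{\mathcal F}\min\Big\{\frac{\mathbf d}t,\frac{t^2}{\mathbf d^2}\Big\}\,d\nu+Ct. \tag{9}
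$$
Let $\varepsilon=\sqrt\mu/48$ and $I=\int_{\mathcal F}\mathbf d^{-\varepsilon}d\nu$, which is finite. We have $\nu(\mathcal F)\le C$ by (3), and
$$
\int_0^\infty\min\Big\{\frac{\mathbf d}t,\frac{t^2}{\mathbf d^2}\Big\}\,t^{-1-\varepsilon}dt\le2\mathbf d^{-\varepsilon}.
$$
Multiplying (9) by $\varepsilon t^{-1-\varepsilon}$ and integrating over $[t_*,t^*]$ therefore gives $I\le I/2+C$. Hence $J(t)\le t^{\varepsilon-2}I\le Ct^{\varepsilon-2}$, and (6) finishes the proof. ∎

## 5 Dimension Bounds in Every Dimension

### 5.1 Ratios close to one

We use Kneser's sliding principle [14]. Let $A$ be closed, let $0<r'<r$, and let $X\subset\{\mathbf d_A=r\}$. Slide each $x\in X$ toward a nearest point $a\in A$, until it reaches a point $x'$ at level $r'$. Nearest points satisfy $\langle x_1-x_2,a_1-a_2\rangle\ge0$, so $\|x_1'-x_2'\|\ge(r'/r)\|x_1-x_2\|$. The resulting set $X'$ therefore satisfies
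$$
\mathcal H^{n-1}(X')\ge(r'/r)^{n-1}\,\mathcal H^{n-1}(X). \tag{10}
$$

**Theorem 5.1 (A bound linear in $1/\mu$).** *If $0<\mu<1$ and $E\subset\mathbb R^n$ is $\mu$-regular in $U$, then $\mathcal H^{(n-1)/\mu}$ is locally finite on $\partial E\cap U$.*

*Proof.* *Step 1: a family of shells.* Assume (N). Put $\alpha=1/\mu-1$ and
$$
M_\tau=\{x:\max\{\mathbf d(x),\|x\|-1\}\ge\tau\}.
$$
For $0<\tau<\tau+\delta\le1$, the Lipschitz property and Lemma 3.1(i) give
$$
(M_{\tau+\delta})^\delta\subset M_\tau\subset(M_{\tau+\delta})^{\delta/\mu}.
$$
Fix a small $t>0$. For $3t\le\tau\le1$ define
$$
\Phi(\tau)=\big|\{\tau-2t<\mathbf d_{M_\tau}\le\tau-t\}\big|.
$$
These shells lie in $B(0,2)$. Comparing by (10) with the levels in $[1/4,1/2]$ gives $\Phi(1)\le Ct$.

*Step 2: comparison of neighboring shells.* Suppose that $\alpha\delta<t$. Put $\rho=\tau-2t$, $A=(M_{\tau+\delta})^\delta$ and $X_r=(M_\tau)^r\setminus A^r$. Then $A\subset M_\tau\subset A^{\alpha\delta}$, and
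$$
\Phi(\tau)-\Phi(\tau+\delta)=|X_{\rho+t}|-|X_\rho|.
$$
Points of $X_{\rho+t}$ are at distance greater than $\rho\ge t$ from $M_\tau$. Sliding them by $t$ toward $M_\tau$ brings them into $X_\rho$. By (10) and the coarea formula,
$$
|X_\rho|\ge\big(1-(n-1)t/\rho\big)\,|X_{\rho+t}|.
$$
Also $X_{\rho+t}\subset\{\rho+t<\mathbf d_A\le\rho+t+\alpha\delta\}$, while $\Phi(\tau+\delta)=|\{\rho<\mathbf d_A\le\rho+t\}|$. Sliding toward $A$ gives
$$
|X_{\rho+t}|\le\frac{\alpha\delta}t\,(1+2t/\rho)^{n-1}\,\Phi(\tau+\delta).
$$
Together, these estimates yield
$$
\Phi(\tau)\le\Big[1+(n-1)\alpha\,(1+2t/\rho)^{n-1}\frac\delta\rho\Big]\Phi(\tau+\delta).
$$

*Step 3: iteration.* Iterate this inequality over $[3t,1]$ and let $\delta\to0$. We obtain
$$
\Phi(3t)\le\Phi(1)\exp\Big((n-1)\alpha\int_t^1(1+2t/\rho)^{n-1}\frac{d\rho}\rho\Big)\le Ct^{\,n-(n-1)/\mu}.
$$
Every $z\in\partial E\cap B(0,1)$ satisfies $3t\le\mathbf d_{M_{3t}}(z)\le3t/\mu$. Hence Lemma 3.4 applies with $G_t=\{t<\mathbf d_{M_{3t}}\le2t\}$. ∎

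### 5.2 Small ratios

The next estimate is the one obtained by Koskela and Rohde [9] for John domains. We include a short proof of the local form needed here.

**Proposition 5.2 (The John domain bound).** *If $E\subset\mathbb R^n$ is $\mu$-regular in $U$, then $\dim(\partial E\cap U)\le n-c_n\mu^{n-1}$.*

*Proof.* Assume (N), and set $g_t=\mathbf d^{1-n}\mathbf 1_{\{\mu t/2\le\mathbf d\le3t\}}$. Let $\|x\|<2$ and $0<\mathbf d(x)\le t\le1$. For $t\le h\le2t$, Lemma 3.1(i) gives $y\in\partial B(x,h)$ with $\mu t\le\mathbf d(y)\le2h$. The integral of $g_t$ over the spherical cap of radius $\mathbf d(y)/2$ about $y$ is bounded below by a positive constant depending only on $n$. Thus $t\le C_n\int_{B(x,2t)}g_t$.

Let $\phi$ be a $1$-Lipschitz function with $\mathbf 1_{B(0,1)}\le\phi\le\mathbf 1_{B(0,2)}$. Multiplying by $\phi(x)$ and integrating in $x$ gives
$$
\int_{\{0<\mathbf d\le t\}}\phi\le C_nt^{n-1}\int\phi\,g_t+C_{n,\mu}\,t.
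$$
For $0<\varepsilon\le1/2$ and $0<\delta<1$, let $I_\delta=\int_{\{\mathbf d>0\}}\phi\max\{\mathbf d,\delta\}^{-\varepsilon}$. Multiply the last inequality by $\varepsilon t^{-1-\varepsilon}$ and integrate over $[\delta,1]$. Since $g_t$ vanishes unless $\mathbf d/3\le t\le2\mathbf d/\mu$, we obtain
$$
I_\delta\le C_n\varepsilon\mu^{1-n}I_\delta+C_{n,\mu}.
$$
If $\varepsilon=c_n\mu^{n-1}$ with $c_n$ small, this bounds $I_\delta$ independently of $\delta$. Hence $|B(0,1)\cap\{t<\mathbf d<2t\}|=O(t^\varepsilon)$, and Lemma 3.4 applies. ∎

## 6 Examples and Sharpness

We now construct three families of sets that are regular in the whole space. By Proposition 3.3, each set is the equilibrium set of a Lipschitz system. We use the dimension formula for self-similar sets satisfying the open set condition, and the mass distribution principle [17].

### 6.1 A pruned Lévy curve

Equality in Lemma 4.3 holds for isosceles triangles with apex angle $\pi-\arccos\mu$. Iterating such triangles produces a Lévy curve, which crosses itself. We avoid the crossings by stopping a small proportion of the iterations.

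**Proposition 6.1 (Sharpness to all orders).** *For $0<\theta\le1/4$ there is a compact set $E$, $\cos\theta$-regular in $\mathbb R^2$, with $\dim\partial E\ge s(\cos\theta)-4e^{-1/(2\theta)}$.*

*Proof.* *Step 1: construction.* For an oriented segment $e$ of length $|e|$, let $B_e$ be the open disk of radius $|e|/(2\sin\theta)$ that has $e$ as a chord and has its center on the right of $e$. Let $A_e$ be the closed arc of $\partial B_e$ on the left of $e$, and let $C_e=\operatorname{conv}A_e$.

To *split* $e$ is to replace it by the two segments $e',e''$ that join its endpoints through the midpoint of $A_e$. Together with $e$, they bound a closed triangle $T_e$. They have length $|e|/(2\cos(\theta/2))$ and make angles $\pm\theta/2$ with $e$.

On the left of $e'$, the circles $\partial B_e$ and $\partial B_{e'}$ have arcs of central angles $\theta$ and $2\theta$, respectively. Hence
$$
C_e\subset T_e\cup C_{e'}\cup C_{e''},\qquad \overline{B_{e'}}\setminus C_{e'}\subset B_e, \tag{11}
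$$
and the second inclusion also holds for $e''$.

Let $k=\lfloor4/(5\theta)\rfloor\ge3$. Begin with the sides of a regular hexagon $H$, oriented counterclockwise, and call them *active*. At each stage, split every active segment through $k$ generations, into $2^k$ segments. The first and the last of these are never split again, and the others are active. Let $\Gamma_N$ be the closed curve formed by the arcs $A_e$ over all segments present after $N$ stages.

*Step 2: the curves are simple.* Let $\Delta_e$ be the closed square with diagonal $e$. The $2^k$ segments produced from an active $e$ make angles at most $2/5$ with $e$. Projection onto the line of $e$ shows that their squares meet only at common endpoints.

If $e'$ is one of the active ones, its midpoint is at distance at least
$$
\tfrac32|e'|\cos(\pi/4+2/5)>\tfrac12|e'|
$$
from every side of $\Delta_e$. Thus $\Delta_{e'}\subset\Delta_e$. The arcs over all $2^k$ segments lie in their own squares. They also lie in $\Delta_e$, because their tangents make angles at most $2/5+\theta<\pi/4$ with $e$.

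By induction, the part of $\Gamma_N$ over an active $e$ is a simple arc in $\Delta_e$. The six initial squares meet only at vertices of $H$ and avoid its center. Hence $\Gamma_N$ is a positively oriented Jordan curve. Let $E_N$ be the closed region that it bounds.

*Step 3: the disks avoid $E_N$.* Additivity of winding numbers gives
$$
\mathbf 1_{E_N}=\mathbf 1_H-\sum_{e\text{ split}}\mathbf 1_{T_e}-\sum_{e\text{ present}}\mathbf 1_{C_e}\qquad\text{a.e.}
$$
The set $E_N$ is the closure of its interior. It follows that $E_N\subset H$, that these closed triangles and caps cover $H\setminus E_N$, and that they meet $E_N$ in null sets. By (11) and induction, every $B_e$ constructed so far is disjoint from $E_N$, and $E_N\cap\partial B_e\subset A_e$. Likewise $E_{N+1}\subset E_N$.

*Step 4: regularity.* Let $x\notin E_N$ have two distinct nearest points $p,q\in E_N$. Their midpoint $m$ belongs to $H\setminus E_N$, and hence to one of the above triangles or caps, say $K\in\{T_e,C_e\}$. The set $K$ is the convex hull of points of $E_N\cap\partial B_e$.

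Write $B_e=B(o,\rho)$, and consider the affine function
$$
g(z)=\big(\|z-o\|^2-\rho^2\big)-\big(\|z-x\|^2-\mathbf d(x)^2\big).
$$
It is nonnegative at $p$ and $q$, and nonpositive on $K$. Evaluating it at $m$ shows that $g(p)=g(q)=0$. Thus $p,q\in A_e$.

If $g\equiv0$, the two disks coincide, and $\|p-q\|\le2\mathbf d(x)\sin\theta$. Otherwise the line through $p$ and $q$ supports $K$ at $m$. Then $[p,q]$ is a side of $K$, and so is a segment $e^*$ of the construction. The disk $B(x,\mathbf d(x))$ has $e^*$ as a chord and avoids the midpoint of $A_{e^*}$, which lies in $E_N$. Its radius is therefore at least that of $B_{e^*}$, and we obtain the same inequality.

Any two nearest points thus subtend an angle at most $2\theta\le1/2$ at $x$. Hence they all lie in one arc of angle $2\theta$, and $\sigma_{E_N}(x)\ge\cos\theta$. By Lemma 3.1(iii), the set $E=\bigcap E_N$ is $\cos\theta$-regular in $\mathbb R^2$.

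*Step 5: dimension.* A point that lies in active squares of every stage is a limit of endpoints of segments, which belong to $E$. It is also a limit of centers of disks $B_e$, which do not. Hence it lies in $\partial E$.

Over each side of $H$, these points form a self-similar set satisfying the open set condition. Its dimension is
$$
\frac{\log(2^k-2)}{k\log(2\cos(\theta/2))}
=s(\cos\theta)\Big(1+\frac{\log_2(1-2^{1-k})}k\Big)\ge s(\cos\theta)-2^{1-k}.
$$
Finally, $2^{1-k}\le4e^{-1/(2\theta)}$. ∎

### 6.2 Unions of balls along an H-tree

In the remaining examples the complement of $E$ is a union of balls. Let $Y\subset\mathbb R^n$ be closed, and let $\rho:Y\to[0,\infty)$ be continuous with $\rho(y)\le C+\|y\|/2$. Put
$$
E=\mathbb R^n\setminus\bigcup_{y\in Y}B(y,\rho(y)).
$$
Call a unit vector $u$ *stationary* at $y\in Y$ if
$$
\rho(y')-\rho(y)+\langle u,y'-y\rangle\le o(\|y'-y\|)\qquad\text{as }y'\to y\text{ in }Y.
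$$

**Lemma 6.2 (Verification of regularity).** *Let $0<\mu\le1$, and suppose that every $y\in Y$ with $\rho(y)>0$ has the following two properties.*

*(a) $\limsup_{y'\to y}\,(\rho(y')-\rho(y))/\|y'-y\|\ge\mu$.*

*(b) A stationary vector exists at $y$, and $y+\rho(y)u\in E$ for every stationary $u$.*

*Then $E$ is $\mu$-regular in $\mathbb R^n$. Every limit of points $y_k\in Y$ with $0<\rho(y_k)\to0$ belongs to $\partial E$.*

*Proof.* The function $F(x)=\max_{y\in Y}(\rho(y)-\|x-y\|)$ satisfies $F\le\mathbf d$. Let $x\notin E$, and let $y$ attain the maximum. If $x\ne y$, then $u=(x-y)/\|x-y\|$ is stationary at $y$. If $x=y$, choose any stationary $u$. In both cases (b) gives $\mathbf d(x)=F(x)$.

If $x\ne y$, moving toward $y$ increases $\mathbf d$ at rate $1$. If $x=y$, then (a) and $\mathbf d(y')\ge\rho(y')$ give $\sigma_E(x)\ge\mu$. The last assertion follows from (b). ∎

To check (b) for $z=y+\rho(y)u$, it suffices to consider the points $y'$ that are *close* to $y$, meaning that $\rho(y')>0$ and $\|y-y'\|<2\rho(y)+\rho(y')$. For them we must show that the following quantity is nonnegative:
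$$
\begin{aligned}
g(y')&:=\|z-y'\|^2-\rho(y')^2\\
&=\|y'-y\|^2-(\rho(y')-\rho(y))^2-2\rho(y)\big[\rho(y')-\rho(y)+\langle u,y'-y\rangle\big].
\end{aligned} \tag{12}
$$

**The tree.** Index the standard basis vectors $\mathbf e_i$ modulo $n$, and let $\lambda>0$ with $\lambda^n\le1/2$. For a word $w\in\{\pm1\}^j$ of length $|w|=j$, put
$$
o_w=\sum_{i=1}^jw_i\lambda^i\mathbf e_i.
$$
The *branch* $I_w$ is the segment from $o_{w^-}$ to $o_w$, where the *parent* $w^-$ is obtained by deleting the last letter of $w$. The root branch is the ray $I_\varnothing=\{-l\mathbf e_0:l\ge0\}$. Two branches are *adjacent* if they share an endpoint.

Let $I_v$ and $I_w$ be distinct and nonadjacent, with $|v|\le|w|$. Let $\omega$ be the longest common prefix of $v$ and $w$, and let $j=|\omega|$. Then $|w|\ge j+2$. The coordinate $\xi(x)=w_{j+1}\langle x-o_\omega,\mathbf e_{j+1}\rangle$ satisfies
$$
\xi\le0\ \text{ on }I_v,\qquad \xi\ge\lambda^{j+1}(1-\lambda^n-\dots-\lambda^{in})\ \text{ on }I_w, \tag{13}
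$$
where $i$ is the largest integer with $j+1+in\le|w|$.

Near a junction $o_w$ with $|w|=j$, we use planar coordinates $(a,b)$ given by
$$
o_w+\tau_j(a\,\mathbf e_{j+1}+b\,w_j\mathbf e_j),
$$
where $w_0=1$ and the scale $\tau_j$ is specified below. The incoming branch lies along $\{a=0,\ b\le0\}$. The two outgoing branches lie along $\{b=0\}$.

### 6.3 The planar tree

**Proposition 6.3 (Sharpness of the square root).** *For every sufficiently small $\mu>0$ there is a set $E$, $\mu$-regular in $\mathbb R^2$, with $\dim\partial E\ge2-C\sqrt\mu$.*

*Proof.* *Step 1: the centers.* Let $\eta>0$ be a small absolute constant. Until Step 5, the constants $C$ do not depend on $\eta$. For $0<\varepsilon\le1/3$ set
$$
\lambda^2=\frac{1-\varepsilon}2,\qquad \mu=\cos\theta=\eta\varepsilon^2,\qquad \tau_j=\frac{\varepsilon\lambda^j}{100}.
$$
By (13), nonadjacent branches $I_v,I_w$ with $|v|\le|w|$ are at least $\varepsilon\lambda^{|v|+1}$ apart.

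Fix a smooth function $\chi:[0,\infty)\to[0,2]$ with $\chi(a)=a$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. At each junction, replace $\{b=0\}$ by the graph $b=\cot(\theta/2)\chi(|a|)$. Within distance $\tau_j$ of the junction, the tree is now a straight tripod whose outgoing legs make angles $\pm\theta/2$ with the $b$-axis.

The outgoing branches have curvature at most $C/\tau_j$ and length $\ell\lambda^j$, where $\ell\le C$ does not depend on $w$. Nonadjacent branches remain at least $\tau_{|v|}$ apart. Let $Y$ be the closure of this tree.

*Step 2: the radii.* Put
$$
\rho_j=\frac{\mu\ell\lambda^j}{\cos(\theta/2)-\lambda},\qquad l_j=\frac{\rho_j}{2\cos(\theta/2)}.
$$
Since $\cos^2(\theta/2)-\lambda^2=(\mu+\varepsilon)/2$, we have $\rho_j\le C\eta\tau_j$. On an outgoing branch, at arclength $l$ from $o_w$, define
$$
\rho=\begin{cases}\big(\rho_j^2-2\rho_jl\cos(\theta/2)+l^2\big)^{1/2},&l\le l_j,\\[1mm] \rho_j\cos(\theta/2)-\mu l,&l\ge l_j.\end{cases}
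$$
This function is $C^1$ and decreases from $\rho_j$ to $\rho_{j+1}$. It satisfies $\mu\le-\rho'\le\cos(\theta/2)$ and $(\rho^2)''\le2$. Set $\rho(y)=\rho_0+\mu\|y\|$ on the root ray, and $\rho=0$ on the limit set of the tree.

Condition (a) of Lemma 6.2 holds. Stationary vectors exist inside the branches because $|\rho'|<1$. At a junction, the direction of the $b$-axis is stationary.

*Step 3: close points away from the junctions.* If $\eta$ is small, the separation of the branches leaves two possibilities for close points $y,y'$. Either both lie in one tripod, or both lie in a part of one branch on which $\rho$ is affine in arclength.

In the second case, the bracket in (12) is nonpositive on the root ray, and is at most $C\|y'-y\|^2/\tau_j$ on the other branches. There $\rho(y)\le C\eta\tau_j$. Hence $g(y')\ge0$ for small $\eta$.

*Step 4: close points in a tripod.* Place the junction at the origin, and let $\mathbf u(\alpha)$ be the unit vector at angle $\alpha$ from the $b$-axis. The function $g$ is convex on each leg, since $(\rho^2)''\le2$. By stationarity, it is nonnegative on every leg that contains $y$, and in particular at the junction.

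It remains to show that the initial derivative of $g$ along each other leg is nonnegative. For the incoming and the outgoing legs, respectively, this means
$$
\langle z,\mathbf u(0)\rangle\ge\rho_j\cos\theta,\qquad \langle z,\mathbf u(\pm\theta/2)\rangle\le\rho_j\cos(\theta/2). \tag{14}
$$
The three points $\rho_j\mathbf u(0)$ and $\rho_j\mathbf u(\pm\theta)$ satisfy all of these inequalities.

If $y=-l\mathbf u(0)$ with $l>0$, then
$$
z=\rho_j\mathbf u(\pm\theta)+l\sin\theta\;\mathbf u(\pm(\theta+\pi/2)).
$$
The second summand has a nonpositive inner product with both outgoing directions, as required.

Now let $y=l\mathb u(\theta/2)$; the other leg is symmetric. For $0<l\le l_j$, the point $z$ is $\rho_j\mathbf u(0)$ or $\rho_j\mathbf u(\theta)$. For $l\ge l_j$, it moves away from one of these points with constant velocity $\mathbf u(\theta/2)-\mu u$. The $b$-component of this velocity is positive, so the first inequality in (14) persists. Moreover,
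$$
\langle z,\mathbf u(-\theta/2)\rangle\le\mu l+\rho(y)=\rho_j\cos(\theta/2).
$$
This proves (b).

*Step 5: dimension.* By Lemma 6.2, $E$ is $\mu$-regular and $\partial E$ contains the limit set of the tree. That set is self-similar, with two disjoint pieces of ratio $\lambda$. Its dimension is $\log2/\log(1/\lambda)\ge2-C\varepsilon$, and $\varepsilon=\sqrt{\mu/\eta}$. ∎

### 6.4 Webbed trees in higher dimensions

**Proposition 6.4 (Sharpness for $n\ge3$).** *Let $n\ge3$. For every sufficiently small $\mu>0$ there is a set $E$, $\mu$-regular in $\mathbb R^n$, with $\dim\partial E\ge n-C_n\mu^{n-1}$.*

*Proof.* *Step 1: pruning.* Take $\lambda=2^{-1/n}$ and a large integer $k$. The boxes
$$
Q_w=\Big\{o_w+\sum_{i>|w|}x_i\lambda^i\mathbf e_i:\ |x_i|\le1\Big\}
$$
of each generation tile $Q_\varnothing$, and their sides are comparable to $\lambda^{|w|}$.

Call a word $w$ of length $k$ *forbidden* if $\operatorname{dist}(Q_w,\mathbb R\mathbf e_0)<\lambda^k$. There are at most $C_n\lambda^{-k}$ such words. They form a proportion $q\le C_n\lambda^{k(n-1)}$ of all words of length $k$. Call a word *good* if it contains no forbidden block of $k$ consecutive letters. Keep the root ray, and keep $I_w$ whenever $w^-$ is good.

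Any two retained nonadjacent branches with $|v|\le|w|$ satisfy
$$
\operatorname{dist}(I_v,I_w)\ge\lambda^{|v|+k}. \tag{15}
$$
Indeed, (13) now gives $\xi\ge\lambda^{|w|}$ on $I_w$. This settles the case $|w|\le|v|+k$. If $|v|\ge|\omega|+2$, the same estimate gives $\xi\le-\lambda^{|v|}$ on $I_v$, which also suffices. In the remaining case, the point of $I_v$ nearest to any point of $I_w$ lies on $I_\omega$. The $k$ letters of $w$ that follow $\omega$ are not forbidden, so (15) follows by self-similarity.

*Step 2: webs and radii.* Let $\tau_j=\lambda^{j+k}/10$. At $o_w$, for each good $w$, add the planar web
$$
W=\{|a|\le1,\ -1\le b\le0,\ (|a|-1)^2+(b+1)^2\ge1\}.
$$
Let $Y$ be the closure of the union of the retained branches and the webs. By (15), nonadjacent branches, each taken with the web at its end, are at least $8\tau_{|v|}$ apart. Within distance $3\tau_j$ of a webbed junction, $Y$ agrees with the model
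$$
Y_0=W\cup\{b=0\}\cup\{a=0,\ b\le0\}.
$$

Set $\zeta(a)=(1+a^2)/2$ for $|a|\le1$, and $\zeta(a)=|a|$ otherwise. Let $m=\eta\lambda^k$, where $\eta>0$ is small and depends only on $n$. On the web at $o_w$, with $|w|=j$, define
$$
\rho=m\big(\beta\lambda^j-\tau_j(b+\zeta(a))\big),\qquad \beta=\frac{\lambda(1-\lambda^k/20)}{1-\lambda}.
$$
Outside the webs, extend $\rho$ along the branches with slope $-m$ in the direction leading away from the root. The value of $\beta$ makes these definitions agree, and the displayed formula holds throughout each model neighborhood. Set $\rho=0$ on the limit set. On branches and webs of generation $j$, the root ray excepted, we have $0<\rho\le C_n\eta\tau_j$.

*Step 3: regularity.* Condition (a) of Lemma 6.2 holds with $m/4$. On a branch outside the webs, move toward the root. In a web, decrease $|a|$ if $|a|\ge1/4$. Otherwise decrease $b$, following the bounding circle if the point lies on it.

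Stationary vectors exist because $n\ge3$. Indeed, one can add to $-\nabla\rho$ a suitable vector orthogonal to the plane of the model.

The complement of $Y_0$ in its plane consists of a half-plane and two quadrants rounded by unit arcs. Hence every point of $\mathbb R^n$ at distance less than $1$ from $Y_0$ has a unique nearest point; that is, $Y_0$ has reach at least $1$. By Federer's theorem [7, Theorem 4.18], two points $y,y'$ of a set of reach at least $\tau$ satisfy
$$
\operatorname{dist}\big(y'-y,\operatorname{Tan}(y)\big)\le\frac{\|y'-y\|^2}{2\tau},
$$
where $\operatorname{Tan}(y)$ is the tangent cone at $y$.

If $u$ is stationary at $y$, then $u+\nabla\rho(y)$ is polar to this cone and has norm at most $2$. The formula for $\rho$ is concave. Therefore, in a model neighborhood, the bracket in (12) is at most $\|y'-y\|^2/\tau_j$.

For small $\eta$, two close points lie either in one model neighborhood, or on a straight part of one branch, where the bracket is nonpositive. In both cases (12) gives $g(y')\ge0$. By Lemma 6.2, $E$ is $(\eta\lambda^k/4)$-regular in $\mathbb R^n$.

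*Step 4: dimension.* Let $N_j$ be the number of good words of length $j$, with $N_j=0$ for $j<0$. Then
$$
N_{j+1}\ge2N_j-q2^kN_{j+1-k}.
$$
Since $kq\to0$ as $k\to\infty$, induction gives $N_{j+1}\ge\gamma N_j$ for $\gamma=2(1-2q)$, provided that $k$ is large.

The infinite good words thus form a shift of finite type with entropy at least $\log\gamma$. On an irreducible component of maximal entropy, the Parry measure [18] gives each cylinder of length $j$ a mass $O(\gamma^{-j})$. Push this measure forward by $w\mapsto\sum w_i\lambda^i\mathbf e_i$. By Lemma 6.2, the resulting measure is carried by $\partial E$.

A ball of radius $\lambda^j$ meets boundedly many boxes of generation $j$. The mass distribution principle gives
$$
\dim\partial E\ge n\log_2\gamma\ge n-C_n\lambda^{k(n-1)}.
$$
To finish, choose the largest $k$ with $\eta\lambda^k/4\ge\mu$. ∎

*Proof of Theorem 2.2.* The upper bounds on the dimension follow from Proposition 3.2, Theorems 4.1 and 5.1, and Proposition 5.2.

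For the lower bound in (i), apply Propositions 6.1 and 3.3 with $\theta'<\theta$, and let $\theta'\uparrow\theta$. For (ii), add $n-2$ coordinates with zero velocity to a planar system. For (iii) and (iv) with $\mu$ small, apply Propositions 6.3 and 6.4 with $2\mu$, and then Proposition 3.3. For the remaining values of $\mu$, enlarge the constants and use $D_n(\mu)\ge n-1$, which is given by a hyperplane of equilibria. ∎

**Remark 6.5 (Scope of sharpness).** A Lipschitz constant of $f(t,\cdot)$ that is uniform in $t$ is an admissible constant in (VD). The upper bounds therefore hold with that constant in place of $L$. Sharpness is asserted only for the constant in (VD), since the Lipschitz constants produced by Proposition 3.3 may be much larger.

## 7 Conclusion

The ratio $\kappa/L$, which controls the length of trajectories in [3], also controls the dimension of the boundaries of the equilibrium sets and of their limits. Every ratio below one allows boundaries of dimension greater than $n-1$. Theorem 2.2 gives the order of the extremal behavior at both ends of the range in every dimension $n\ge2$. In the plane, it gives the full asymptotic expansion at $\mu=1$.

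We have not determined $D_2(\mu)$ exactly for any $\mu\in(0,1)$. By part (iii) of the theorem, it is strictly smaller than $s(\mu)$ when $\mu$ is small. For $n\ge3$, we know only that the limit points of $(D_n(\mu)-n+1)/(1-\mu)$ as $\mu\to1$ lie between $1/(4\log2)$ and $n-1$.
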